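\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[The lower edge of sparse sample covariance matrices]{The Lower Edge of Sparse Sample Covariance Matrices with Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mathbf X$ be an $n\times m$ matrix, $n/m\to y\in(0,1)$, whose entries are independent copies of a fixed real centred variable of variance one, each kept with probability $p$ and divided by $\sqrt{mp}$. No further moment and no truncation is assumed. If $np\to\infty$ at any rate, we show that the $k$-th smallest singular value is an explicit function of the length of the $k$-th shortest row, up to an error tending to zero in probability, uniformly in $k=o(n)$. Hence the smallest singular value tends in probability to $1-\sqrt y$ if and only if $\liminf mp/\log n\ge b_*$, with an explicit $b_*$. Strictly above this threshold we prove a local Marchenko--Pastur law which extends through the lower edge, with error $o(1)$ on scales $n^{-1+\tau}$, and complete delocalization of all singular vectors away from the upper edge. Just below the threshold, a positive part of the mass of the bottom singular vector sits on $n^{o(1)}$ coordinates.
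\end{abstract}

\maketitle

\section{Introduction}

The small singular values of a rectangular data matrix decide whether its sample covariance matrix can be inverted stably. For data with missing observations, and for weighted bipartite graphs, one needs these singular values and their vectors when the matrix is both sparse and heavy-tailed. The global Marchenko--Pastur law requires only a finite variance and $np\to\infty$, where $p$ is the density of the matrix. However, it does not see a group of $o(n)$ eigenvalues.

Local laws for sparse sample covariance matrices were proved in \cite{HLS} for $np\ge n^{c}$ and entries with all moments, and in \cite{TT} for polylogarithmic $np$ and truncated entries with $4+\delta$ moments. G\"otze, Tikhomirov and Timushev \cite{GTT} removed the truncation by means of the configurations of Aggarwal \cite{Ag}. Their control of the large entries rests on the positivity of the limiting density, so their theorem is confined to the bulk. At the upper edge large entries do create outliers. The question which remains is what happens at the lower edge, and in the gap between this edge and zero.

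For dense matrices, Bai and Yin \cite{BY} proved under four moments that the gap is empty, and K.~Tikhomirov \cite{KT} showed that two moments suffice. For dense matrices with power tails of exponent greater than two, Bao, Lee and Xu studied the fluctuations of the smallest eigenvalue \cite{BLX1} and showed that the localization length of its eigenvector is of order $n$ \cite{BLX2}. For sparse matrices, \cite{GT} bounds the smallest singular value under $4+\delta$ moments and a truncation condition. For bounded entries, Dumitriu and Zhu \cite{DZ} obtained the Bai--Yin limit when $np\gg\log n$. The work closest to ours is that of Dumitriu, Wang, Wang and Zhu \cite{DWWZ}. For the bipartite Erd\H os--R\'enyi graph with $np\asymp\log n$, and with an extension to bounded entries, they found the thresholds at which outliers appear and located the outliers in terms of the extreme degrees. Their work follows \cite{ADK1} on symmetric matrices; see also \cite{TY}, and \cite{ADK2} for eigenvectors.

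Here we describe the spectrum in the gap assuming only a finite variance and $np\to\infty$. To leading order it is determined by the lengths of the rows. Neither the large entries nor the lengths of the columns affect it. We then show that, as soon as $np$ is strictly above the threshold at which the gap empties, a local law holds through the lower edge and the singular vectors there are completely delocalized. To our knowledge, the last statement is new under two moments even for $p=1$.

\section{Main results}

Let $X_{jl}$, $1\le j\le n$, $1\le l\le m$, be independent copies of a real random variable $X$. Let $\xi_{jl}$ be Bernoulli variables with mean $p=p_n\in(0,1]$, independent of each other and of the $X_{jl}$. Put
$$
d=mp,\qquad x_{jl}=\frac{\xi_{jl}X_{jl}}{\sqrt d},\qquad \mathbf X=(x_{jl}),\qquad \mathbf W=\mathbf X\mathbf X^T.
$$
Denote by $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of $\mathbf W$, and by $\mathbf u_k\in\mathbb R^n$, $\mathbf v_k\in\mathbb R^m$ corresponding unit singular vectors of $\mathbf X$. The squared lengths of the rows are $r_j=\sum_lx_{jl}^2$, with order statistics $r_{(1)}\le\dots\le r_{(n)}$. For $K>0$ we also set
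$$
\widehat x_{jl}=x_{jl}\mathbb I\{|x_{jl}|\le K/\sqrt d\},\qquad \widehat r_j=\sum_l\widehat x_{jl}^{\,2}.
$$
The following two conditions are assumed throughout:
\begin{itemize}
\item $(C0)$: $n/m\to y\in(0,1)$ and $d\to\infty$;
\item $(C1)$: the law of $X$ does not depend on $n$, $\E X=0$ and $\E X^2=1$.
\end{itemize}

Let $\lambda_\pm=(1\pm\sqrt y)^2$ and $r_*=1-\sqrt y$. Define
$$
\gamma(r)=1-\frac y{1-r},\qquad
\Phi(r)=\begin{cases}r\gamma(r),&0\le r\le r_*,\\ \lambda_-,&r\ge r_*.\end{cases}
$$
The function $\Phi$ increases strictly from $0$ to $\lambda_-$ on $[0,r_*]$. For $0\le r<r_*$ put $w(r)=\Phi'(r)/\gamma(r)>0$. Both functions are known from spiked population models \cite{BaS,Pa}. The law of $X$ enters through
$$
I(r)=\sup_{\theta\ge0}\big(1-\E e^{-\theta X^2}-\theta r\big),\qquad 0\le r\le1.
$$
This function is convex, continuous and positive on $[0,1)$, so it decreases strictly from $I(0)=\Pr\{X\ne0\}$ to $I(1)=0$. Let $\rho$ be its inverse, with $\rho(h)=0$ for $I(0)\le h\le\infty$. Finally, put
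$$
b_0=\frac1{\Pr\{X\neq0\}},\qquad b_*=\frac1{I(1-\sqrt y)}.
$$
For example, $I(r)=1-r+r\log r$ for random signs, and $I(r)=1-\frac32r^{1/3}+\frac r2$ for Gaussian $X$.

\begin{thm}\label{gap}
Let $(C0)$--$(C1)$ hold and $k_n=o(n)$. Then, in probability,
$$
\max_{k\le k_n}\big|\lambda_k-\Phi(r_{(k)})\big|\to0,\qquad
\max_{k\le k_n}\Big|r_{(k)}-\rho\Big(\frac1d\log\frac nk\Big)\Big|\to0.
$$
\end{thm}

Taking $k=1$, and then $k=\lceil ne^{-d(I(r)\pm\eta)}\rceil$ with small $\eta$, we get the following.

\begin{cor}
Let $(C0)$--$(C1)$ hold. All limits below are in probability.

\textup{(i)} If $d/\log n\to b\in[0,\infty]$, then $\lambda_1\to\Phi(\rho(1/b))$. Moreover, $\lambda_1\to\lambda_-$ if and only if $\liminf d/\log n\ge b_*$.

\textup{(ii)} If $0<r<r_*$ and $\limsup d/\log n<1/I(r)$, then
$$
\frac1d\log\frac{\#\{k:\lambda_k\le\Phi(r)\}}n\to-I(r).
$$
\end{cor}

To state the local law, introduce
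$$
\mathbf R=(\mathbf W-z\mathbf I)^{-1},\qquad \mathbf Q=\mathbf I-\mathbf X^T\mathbf R\mathbf X=-z(\mathbf X^T\mathbf X-z\mathbf I)^{-1}.
$$
Let $S=S(z)$ be the Stieltjes transform of the Marchenko--Pastur law on $[\lambda_-,\lambda_+]$, let $g=1/(1+yS)$, and put
$$
\Lambda_n(z)=\frac1n\sum_{j=1}^n|R_{jj}-S|+\frac1m\sum_{l=1}^m|Q_{ll}-g|.
$$
For $\mu,\tau\in(0,1)$ consider the domain
$$
\mathcal D=\{z=u+iv:\ 0\le u\le\lambda_+-\mu,\ n^{-1+\tau}\le v\le6\}
$$
and the condition
\begin{itemize}
\item $(C2)$: $\liminf d/\log n>b_*$.
\end{itemize}
We write w.h.p.\ for ``with probability tending to one''.

\begin{thm}\label{local}
Let $(C0)$--$(C2)$ hold and $\mu,\tau\in(0,1)$. Then $\sup_{z\in\mathcal D}\Lambda_n(z)\to0$ in probability. There is a constant $H$ such that w.h.p.\ all entries of $\mathbf R(z)$ and $\mathbf Q(z)$, $z\in\mathcal D$, are at most $H$ in modulus, and
$$
\|\mathbf u_k\|_\infty^2+\|\mathbf v_k\|_\infty^2\le Hn^{-1+\tau}\quad\text{whenever }\lambda_k\le\lambda_+-\mu .
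$$
\end{thm}

Theorem \ref{local} gives no rate. In the bulk, under $4+\delta$ moments and for $np$ above a large power of $\log n$, the averaged bound $\log n\,((nv)^{-1}+(np)^{-1})$ of \cite{GTT} is more precise and reaches smaller scales.

The next theorem concerns the eigenvectors in the gap. It shows in particular that the constant in $(C2)$ cannot be lowered.

\begin{thm}\label{loc}
Let $(C0)$--$(C1)$ hold and $\eta>0$.

\textup{(i)} Let $0<r<r_*$. W.h.p.\ there is a set $\mathbb J$ of at most $ne^{-d(I(r)-\eta)}$ rows such that every unit vector $\mathbf u\in\mathbb R^n$ satisfies
$$
\sum_{j\in\mathbb J}\mathbf u(j)^2\ge\Phi(r)-\mathbf u^T\mathbf W\mathbf u-\eta .
$$

\textup{(ii)} Let $d/\log n\to b\in(b_0,b_*)$ and $\rho=\rho(1/b)$. There are $r>\rho$ and $K$ such that w.h.p.\ the set $\mathbb J=\{j:\widehat r_j\le r\}$ satisfies
$$
|\mathbb J|\le n^\eta,\qquad\Big|\sum_{j\in\mathbb J}\mathbf u_1(j)^2-w(\rho)\Big|\le\eta.
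$$
\end{thm}

\subsection*{Organization}
In \textbf{Section \ref{s3}} we derive Theorems \ref{gap} and \ref{loc} from a lower bound for $\mathbf W$ by a diagonal matrix. In \textbf{Section \ref{s4}} we derive Theorem \ref{local} from a bound for the resolvent entries.

The first bound is proved in \textbf{Section \ref{s5}}. We use the non-backtracking method of \cite{BBK}, with an imaginary parameter as in \cite{DZ}. To reach the exact function $\Phi$, short rows must receive a larger weight than the others. We keep the weights deterministic by embedding $\mathbf X$ in a larger matrix with independent entries.

The second bound is proved in \textbf{Section \ref{s6}}. As in \cite{Ag,GTT}, we condition on the large entries and invert the blocks which they link. We replace the positivity of the density by a linearization in which the large entries form an antisymmetric matrix, and so drop out of the Hermitian part. \textbf{Section \ref{s7}} contains estimates for quadratic forms.

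\subsection*{Notation}
The constants $C,c>0$ may depend on all fixed parameters but not on $n$, and $n$ is assumed large. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\succeq$ for the order of Hermitian matrices, and $\re\mathbf T=(\mathbf T+\mathbf T^*)/2$. Rows and columns together are called \emph{indices}. A superscript $(\mathbb S)$ means that the indices in $\mathbb S$ are deleted from $\mathbf X$. If $\mathbf x_j$ is the $j$-th row and $\mathbf c_l$ the $l$-th column, Schur's formula gives
\begin{equation}\label{schur}
R_{jj}=\frac1{\mathbf x_j^T\mathbf Q^{(j)}\mathbf x_j-z},\qquad Q_{ll}=\frac1{1+\mathbf c_l^T\mathbf R^{(l)}\mathbf c_l}.
\end{equation}

For $z\notin[\lambda_-,\lambda_+]$ let $\omega=\omega(z)$ be the root of $\omega\gamma(\omega)=z$ with $|1-\omega|>\sqrt y$. Then
\begin{equation}\label{omega}
g=\gamma(\omega),\qquad S=\frac1{g-z}=\frac1{1-\omega-y},\qquad tg-z=g\,(t-\omega).
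\end{equation}
The functions $g$ and $S$ are bounded, with $|g|\le2$, and extend continuously to the closed upper half-plane. We have $\im g<0$ if $\im z>0$ or $z\in(\lambda_-,\lambda_+)$. On $[0,\lambda_-]$ we have $g>0$, and $\omega\in[0,r_*]$ is the inverse of $\Phi$.

We fix a sequence $\varepsilon=\varepsilon_n\to0$ so slowly that $\varepsilon\ge1/\log n$, $\varepsilon\sqrt d\to\infty$ and $\E X^2\mathbb I\{|X|>\varepsilon\sqrt d\}\le\varepsilon^3$. Then
\begin{equation}\label{eps}
\Pr\{|x_{jl}|>\varepsilon\}\le\frac\varepsilon m,\qquad\big|\E x_{jl}\mathbb I\{|x_{jl}|\le\varepsilon\}\big|\le\frac{\varepsilon^2}m.
\end{equation}
We shall often use that a binomial variable $Z$ satisfies
\begin{equation}\label{bin}
\Pr\{Z\ge t\}\le(e\E Z/t)^t,\qquad t>0.
\end{equation}

\section{Proof of Theorems \ref{gap} and \ref{loc}}\label{s3}

Both theorems rest on the following inequality, proved in Section \ref{s5}.

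\begin{thm}\label{oper}
Let $(C0)$--$(C1)$ hold. Fix $r\in(0,r_*)$, $\delta\in(0,\frac12)$, $A>0$, and $K$ with $\E X^2\mathbb I\{|X|\le K\}>1-\delta$. W.h.p.\ there is a set $\mathbb J_0$ of at most $ne^{-Ad}$ rows such that $\mathbf W\succeq\diag(\ell_j-5\delta)$, where
$$
\ell_j=\begin{cases}\Phi(r)-1,&j\in\mathbb J_0,\\ \gamma(r)\,\widehat r_j,&j\notin\mathbb J_0,\ \widehat r_j\le1-\delta,\\ \Phi(r),&j\notin\mathbb J_0,\ \widehat r_j>1-\delta.\end{cases}
$$
\end{thm}

Let $I_K$ be defined as $I$, with $X$ replaced by $X\mathbb I\{|X|\le K\}$. By monotone convergence, $I_K(r)\uparrow I(r)$ as $K\to\infty$.

\begin{lem}\label{rows}
Let $0<r<1$. Then $\Pr\{\widehat r_1\le r\}\le e^{-dI_K(r)}$. If $p\to0$, then $\Pr\{r_1\le r\}\ge e^{-d(I(r)+o(1))}$.
\end{lem}

\begin{proof}
With $\psi(\theta)=1-\E e^{-\theta X^2}$ we have $\E e^{-\theta dr_1}=(1-p\psi(\theta))^m\le e^{-d\psi(\theta)}$. The same holds after truncation, and Markov's inequality gives the first bound.

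For the second, take $r'\in(0,r)$ and $\theta>0$ with $\psi'(\theta)=r'$. Under the measure with density proportional to $e^{-\theta dr_1}$, the variable $r_1$ has mean $r'+o(1)$ and variance $O(1/d)$. Hence
$$
\Pr\{r_1\le r\}\ge e^{-d(\psi(\theta)-\theta r'+o(1))}=e^{-d(I(r')+o(1))}.
$$
Now let $r'\uparrow r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}\textup{(i)}]
Apply Theorem \ref{oper} with $5\delta\le\eta$, $A=1$, and $K$ so large that also $I_K(r)>I(r)-\eta/2$. Put $\mathbb J=\mathbb J_0\cup\{j:\widehat r_j\le r\}$. By Lemma \ref{rows} and Markov's inequality, $\mathbb J$ has the required size w.h.p. It remains to note that $\ell_j\ge\Phi(r)-\mathbb I\{j\in\mathbb J\}$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
We first take a sequence $k=o(n)$ with $d^{-1}\log(n/k)\to h\in[0,\infty]$, write $\rho=\rho(h)$, and prove that
\begin{equation}\label{one}
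r_{(k)}\to\rho,\qquad\lambda_k\to\Phi(\rho)\qquad\text{in probability.}
\end{equation}

\emph{Row lengths.} If $0<r<\rho$, then $I_K(r)>h$ for large $K$. As $r_j\ge\widehat r_j$, the expected number of rows with $r_j\le r$ is $o(k)$. If $\rho<r<1$, then $h>I(r)>0$. Hence $d=O(\log n)$, $p\to0$, and
\begin{equation}\label{many}
\frac nk\Pr\{r_1\le r\}\to\infty .
\end{equation}
For $r>1$, \eqref{many} follows from the law of large numbers (Lemma \ref{lln}). Since the rows are independent, $r_{(k)}\to\rho$.

\emph{Lower bound.} We may assume $\rho>0$. Take $0<r<\min(\rho,r_*)$ and $0<\eta<I(r)-h$. The set $\mathbb J$ of Theorem \ref{loc}(i) has fewer than $k$ elements, and $\mathbf u^T\mathbf W\mathbf u\ge\Phi(r)-\eta$ for unit vectors vanishing on $\mathbb J$. By the min-max principle, $\lambda_k\ge\Phi(r)-\eta$ w.h.p. Let $\eta\downarrow0$ and $r\uparrow\min(\rho,r_*)$.

\emph{Upper bound.} If $\rho\ge r_*$, the global Marchenko--Pastur law suffices. Otherwise fix $r\in(\rho,r_*)$ and $\eta>0$. Call a row \emph{short} if $r_j\le r$ and it has at most $\log^2n$ nonzero entries. Since $d=O(\log n)$, \eqref{bin} and \eqref{many} show that the probability $\pi_n$ of being short satisfies $n\pi_n/k\to\infty$.

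Condition on a short row $\mathbf x_j$ and fix $z$ with $v=\im z>0$. The columns of $\mathbf X^{(j)}$ are exchangeable and $\|\mathbf Q^{(j)}\|\le|z|/v$, so $\E|Q^{(j)}_{12}|^2\le C/m$. By Lemma \ref{global},
$$
\E\big(|\mathbf x_j^T\mathbf Q^{(j)}\mathbf x_j-r_jg|\ \big|\ \mathbf x_j\big)\le\E|Q^{(j)}_{11}-g|+\log^2n\,\E|Q^{(j)}_{12}|\to0 .
$$
By \eqref{schur}, $R_{jj}-(r_jg-z)^{-1}\to0$ in conditional probability, uniformly in $\mathbf x_j$.

For $t\in[0,r]$ the function $(tg-z)^{-1}$ is the Stieltjes transform of a probability measure. By \eqref{omega}, this measure has an atom of mass $w(t)\ge c$ at $\Phi(t)$. By compactness of $[0,r]$ and the continuity theorem for Stieltjes transforms,
$$
\sum_{i:\,\lambda_i<\Phi(r)+\eta}\mathbf u_i(j)^2\ge\frac c2
$$
with conditional probability $1-o(1)$. The expected number of short rows violating this inequality is $o(n\pi_n)$. So w.h.p.\ at least $n\pi_n/2$ rows satisfy it. Summing over $j$, we find at least $cn\pi_n/4\ge k$ eigenvalues below $\Phi(r)+\eta$. This proves \eqref{one}.

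\emph{Uniformity.} Put $\rho_{n,k}=\rho(d^{-1}\log(n/k))$. Passing to subsequences in \eqref{one}, we see that $r_{(k)}-\rho_{n,k}\to0$ and $\lambda_k-\Phi(\rho_{n,k})\to0$ along every sequence $k=o(n)$. Split $\{1,\dots,k_n\}$ into at most $1+1/\eta$ intervals on which $\rho_{n,k}$ varies by at most $\eta$, and apply this to their endpoints. Since $r_{(k)}$, $\lambda_k$ and $\rho_{n,k}$ are monotone in $k$ and $\Phi$ is Lipschitz, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}\textup{(ii)}]
Here $0<\rho<r_*$ and $bI(\rho)=1$. Take a small $\kappa>0$, and put $r=\rho+\kappa$ and $\delta=\kappa^2$. Choose $K$ as in Theorem \ref{oper} and so large that $bI_K(\rho-\delta)>1$ and $bI_K(r)>1-\eta$. By Lemma \ref{rows}, w.h.p.\ $\min_j\widehat r_j>\rho-\delta$ and $|\mathbb J|\le n^\eta$.

Apply Theorem \ref{oper} with $t=\rho\pm\kappa$ in place of $r$ and with $A>1/b$, so that $\mathbb J_0$ is empty. Then $\ell_j\ge\gamma(t)\rho-\delta$ on $\mathbb J$ and $\ell_j\ge\Phi(t)$ off $\mathbb J$. With $M=\sum_{j\in\mathbb J}\mathbf u_1(j)^2$, Theorem \ref{gap} gives w.h.p.
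$$
\Phi(\rho)+\delta\ge\lambda_1\ge\Phi(t)+M\gamma(t)(\rho-t)-6\delta .
$$
Expanding in $\kappa$ and using both signs, we obtain $|\Phi'(\rho)-M\gamma(\rho)|\le C\kappa$, with $C$ independent of $\kappa$.
\end{proof}

\section{Proof of Theorem \ref{local}}\label{s4}

By $(C2)$ and Lemma \ref{rows}, we can fix $r_0\in(r_*,1)$ and $K$ such that
\begin{equation}\label{long}
\min_j\widehat r_j>r_0\qquad\text{w.h.p.}
\end{equation}
On the rectangle $0\le u\le\lambda_+-\mu$, $0\le v\le6$, the functions $g$ and $r_0g-z$ take values in the closed lower half-plane. They are real only for $z\in[0,\lambda_-]$. There they are positive, because $r_0g-z=g(r_0-\omega)$ and $\omega\le r_*<r_0$. By compactness there are $\zeta=e^{i\vartheta}$ with $\vartheta\in[\frac\pi4,\frac\pi2)$, and $c_0>0$, such that on the whole rectangle
\begin{equation}\label{phase}
\re\zeta\ge4c_0,\qquad\re(\zeta g)\ge4c_0,\qquad\re\big(\zeta(r_0g-z)\big)\ge4c_0 .
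\end{equation}
This is where the two edges differ, since $r_0g-z<0$ at $z=\lambda_+$.

Introduce the matrices
$$
\mathbf A=\begin{bmatrix}\mathbf O&\mathbf X\\-\mathbf X^T&\mathbf O\end{bmatrix},\qquad
\mathbf M=\mathbf A+\begin{bmatrix}-\zeta z\mathbf I&\mathbf O\\\mathbf O&\bar\zeta\mathbf I\end{bmatrix}.
$$
Note that $\re\mathbf A=\mathbf O$. Direct multiplication shows that
$$
\mathbf G:=\mathbf M^{-1}=\begin{bmatrix}\bar\zeta\mathbf R&-\mathbf R\mathbf X\\\mathbf X^T\mathbf R&\zeta\mathbf Q\end{bmatrix}.
$$
In particular $|G_{\alpha\beta}|=|G_{\beta\alpha}|$ and $G_{\alpha\alpha}\ne0$. Ward's identity for the resolvents of $\mathbf X\mathbf X^T$ and $\mathbf X^T\mathbf X$ gives the first of the bounds
\begin{equation}\label{ward}
\sum_\beta|G_{\alpha\beta}|^2\le\frac Cv|G_{\alpha\alpha}|,\qquad
\sum_{\beta\notin\mathbb S}|G_{\beta\beta}-G^{(\mathbb S)}_{\beta\beta}|\le\frac{C|\mathbb S|}v .
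\end{equation}
For the off-diagonal blocks we used $\mathbf R\mathbf W\mathbf R^*=\mathbf R^*+z\mathbf R\mathbf R^*$ and $(\mathbf X^T\mathbf R^*\mathbf R\mathbf X)_{ll}=-\im Q_{ll}/v$. The first bound holds for all minors as well. The second follows from it and from $G^{(\alpha)}_{\beta\beta}=G_{\beta\beta}-G_{\beta\alpha}G_{\alpha\beta}/G_{\alpha\alpha}$. By the singular value decomposition, the entries of all $\mathbf G^{(\mathbb S)}$ are $Cn^2$-Lipschitz on $\mathcal D$.

\begin{defn}
A row $j$ and a column $l$ are \emph{linked} if $|x_{jl}|>\varepsilon$. The connected components of the resulting graph on the indices are called \emph{clusters}. An index without links is a cluster by itself.
\end{defn}

Let $\mathcal B(z,t)$ be the event that for every union $\mathbb S$ of at most two clusters, including $\mathbb S=\emptyset$, and all $\alpha,\beta\notin\mathbb S$,
\begin{equation}\label{hyp}
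|G^{(\mathbb S)}_{\alpha\beta}|\le c_0^{-1}+t,\qquad\re G^{(\mathbb S)}_{\alpha\alpha}\ge-t .
\end{equation}
Let $\mathcal N$ be a rectangular grid in $\mathcal D$ of mesh $n^{-4}$, with top line $v=6$. Put $s_n=\frac1n\Tr\mathbf R$ and $g_n=\frac1m\Tr\mathbf Q$. We need two lemmas. The first is proved in Section \ref{s6}.

\begin{lem}\label{entries}
Let $(C0)$--$(C2)$ hold and let $\delta>0$ be small enough. W.h.p., for all $z\in\mathcal N$, the conditions $\mathcal B(z,1/n)$ and $\Lambda_n(z)\le\delta$ imply $\mathcal B(z,0)$.
\end{lem}

\begin{lem}\label{aver}
Let $\delta>0$ be small enough and $t>0$ be fixed. W.h.p., for all $z\in\mathcal N$, the conditions $\mathcal B(z,1/n)$ and $\Lambda_n(z)\le\delta$ imply
\begin{equation}\label{sc}
\frac1n\sum_j\Big|R_{jj}-\frac1{g_n-z}\Big|+\frac1m\sum_l\Big|Q_{ll}-\frac1{1+ys_n}\Big|\le t .
\end{equation}
\end{lem}

\begin{proof}
Fix $z$ and a small $\eta>0$. Under the two conditions, $|g_n-z|\ge c$, $|1+ys_n|\ge c$, and all terms in \eqref{sc} are bounded. Call a row \emph{bad} if its term exceeds $\eta$. We show that, with probability at least $1-n^{-20}$, the conditions imply that at most $\eta n$ rows are bad. The proof for the columns is the same, with the second formula in \eqref{schur}. A union bound over $\mathcal N$ then gives the lemma.

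Let $q=\lceil\log n\rceil$. For distinct rows $j_1,\dots,j_q$ put $\mathbb S_i=\{j_1,\dots,j_i\}$. Let $\mathcal A_i$ be the event that $\mathbf T=\mathbf Q^{(\mathbb S_i)}$ satisfies
$$
\|\mathbf T\|_2\le n^{1-\tau/3},\qquad\sum_l\Big(|T_{ll}|-\frac2{c_0}\Big)_+\le n^{1-\tau/2},\qquad
\Big|\mathbf x_{j_i}^T\mathbf T\mathbf x_{j_i}-\frac{\Tr\mathbf T}m\Big|>\eta^2 .
$$
This event does not depend on the rows in $\mathbb S_{i-1}$. Given the rows outside $\mathbb S_i$, its probability is $o(1)$ uniformly, by Lemma \ref{lln}. So the expected number of sequences for which all the $\mathcal A_i$ occur is $(o(1)n)^q$.

Suppose that the two conditions hold and more than $\eta n$ rows are bad. By \eqref{ward}, the first two inequalities in $\mathcal A_i$ hold for every sequence, and $\Tr\mathbf T/m=g_n+o(1)$. Given $\mathbb S_{i-1}$, \eqref{ward} also leaves at least $\eta n/2$ bad rows $j_i\notin\mathbb S_{i-1}$ with $|R^{(\mathbb S_{i-1})}_{j_ij_i}-R_{j_ij_i}|\le\eta/2$. For these, \eqref{schur} applied to $\mathbf X^{(\mathbb S_{i-1})}$ forces the third inequality. Thus all the $\mathcal A_i$ occur for at least $(\eta n/2)^q$ sequences. By Markov's inequality this has probability $(o(1))^q\le n^{-20}$.
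\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Fix $\delta$ as in the lemmas, and then a small $t$. Inequality \eqref{sc} gives $s_n(g_n-z)=1+O(t)$ and $g_n(1+ys_n)=1+O(t)$. Eliminating $s_n$, we get $g_n^2-(1+z-y)g_n+z=O(t)$. This quadratic polynomial has the roots $g$ and $\widetilde g$, where
$$
|g-\widetilde g|^2=|z-\lambda_-||z-\lambda_+|\asymp|z-\lambda_-|\qquad\text{on }\mathcal D .
$$
So there is $C_1$, independent of $t$, such that \eqref{sc} and $\Lambda_n\le\delta$ imply
\begin{equation}\label{dich}
\min(|g_n-g|,|g_n-\widetilde g|)\le C_1\sqrt t,\qquad\Lambda_n\le C_1(t+|g_n-g|).
\end{equation}
Choose $C_2$ such that $|g-\widetilde g|\ge4C_1\sqrt t$ outside the disc $|z-\lambda_-|\le C_2t$.

We descend along each vertical line of $\mathcal N$ and prove by induction that $\mathcal B(z,0)$ holds, that $\Lambda_n\le C\sqrt t\le\delta/2$, and that $|g_n-g|\le C_1\sqrt t$ outside the disc.

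For $v=6$ we have $\re(-\zeta z)\ge1$, so $\re\mathbf M\succeq c_0\mathbf I$, and $\mathcal B(z,0)$ always holds. By Lemma \ref{global} and equicontinuity, $\Lambda_n\to0$ in probability, uniformly on this line.

If the claim holds at one point, then $\mathcal B(z,1/n)$ and $\Lambda_n\le\delta$ hold at the next one, by the Lipschitz bound. The two lemmas give $\mathcal B(z,0)$ and \eqref{dich}. If the new point lies outside the disc, so does the previous one. Then $|g_n-\widetilde g|>C_1\sqrt t$, and hence $|g_n-g|\le C_1\sqrt t$. Inside the disc, $|g_n-g|\le C_1\sqrt t+|g-\widetilde g|\le C\sqrt t$. This completes the induction.

The Lipschitz bound extends the estimates to $\mathcal D$, and $t$ is arbitrary. Finally, for $z=\lambda_k+in^{-1+\tau}$ we have $\mathbf u_k(j)^2\le v|R_{jj}|$ and $\mathbf v_k(l)^2\le v|Q_{ll}|/|z|$, while $\lambda_1\ge\lambda_-/2$ w.h.p.\ by Theorem \ref{gap}.
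\end{proof}

\section{Lower estimate of $\mathbf W$}\label{s5}

Here we prove Theorem \ref{oper}. Put $\gamma=\gamma(r)$ and $s=1/(\gamma(1-r))$. Then
\begin{equation}\label{par}
\gamma=\frac1{1+ys},\qquad\gamma-\frac1s=\Phi(r),\qquad y(s\gamma)^2=\frac y{(1-r)^2}<1 .
\end{equation}

\subsection*{The larger matrix}
Let $\sigma^2=\E X^2\mathbb I\{|X|\le K\}>1-\delta$. Since $\widehat r_1\to\sigma^2$ in probability, we can choose $\theta=\theta_n\to\infty$ so slowly that $\theta\le\varepsilon^{-1/2}$ and $\E e^{-\theta\widehat r_1}\le2e^{-\theta\sigma^2}$.

A \emph{tilted row} has density proportional to $e^{-\theta\widehat r}$ with respect to the law of a row of $\mathbf X$. Its entries are independent, and each has density at most $2$ with respect to the original law. Let $\mathbf Y$ consist of $n$ ordinary rows followed by $n'=\lceil n/\theta\rceil$ tilted rows, all independent. Note that $n+n'\le m$.

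\begin{lem}\label{embed}
One can couple $\mathbf X$ and $\mathbf Y$ so that w.h.p.\ the rows of $\mathbf X$ are distinct rows of $\mathbf Y$, those with $\widehat r_j\le1-\delta$ being tilted and the others ordinary.
\end{lem}

\begin{proof}
Let $\pi=\Pr\{\widehat r_1\le1-\delta\}$, which we may assume positive. Extend the tilted rows to an infinite independent sequence. Accept each of them with probability $e^{\theta(\widehat r-1+\delta)}\mathbb I\{\widehat r\le1-\delta\}$. The accepted rows are independent and have the law of an ordinary row conditioned on $\widehat r\le1-\delta$. Replace those ordinary rows of $\mathbf Y$ which have $\widehat r\le1-\delta$ by successive accepted rows. The $n$ rows so obtained have the law of $\mathbf X$.

Let $N_1$ be the number of rows replaced and $N_2$ the number accepted among the first $n'$. Both are binomial, and
$$
\E N_1=n\pi,\qquad\E N_2\ge\tfrac12n'\pi e^{\theta(\sigma^2-1+\delta)} .
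$$
Thus $\E N_1=o(\E N_2)$. Along a subsequence with bounded $\E N_2$ we have $N_1=0$ w.h.p. Along one with $\E N_2\to\infty$ we have $N_1\le\frac12\E N_2\le N_2$ w.h.p.
\end{proof}

For the rest of this section $x_{jl}$ denotes an entry of $\mathbf Y$. Give the ordinary rows the weight $a_j=s$ and the tilted rows the weight $a_j=1/\delta$. Fix a smooth $f:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,ys+\delta]$ and to $0$ on $[ys+2\delta,\infty)$, with $\|f^{(i)}\|_\infty\le(Ci^2)^i$ for $i\ge1$. The usual cutoff built from $e^{-1/t}$ has this property. Put $\gamma_0=1/(1+ys+2\delta)$ and
$$
f_l=f\Big(\sum_ja_jx_{jl}^2\Big)\,\mathbb I\{\max_j|x_{jl}|\le\varepsilon\},\qquad h_{jl}=\sqrt{a_j\gamma_0}\,f_l\,x_{jl}.
$$
By construction,
\begin{equation}\label{col}
|h_{jl}|\le C\varepsilon,\qquad\sum_jh_{jl}^2\le1-\gamma_0 .
\end{equation}

\subsection*{The non-backtracking matrix}
Regard $h$ as a symmetric weight on the edges of the complete bipartite graph of rows and columns of $\mathbf Y$. The matrix $\mathbf B$ acts on functions of directed edges by
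$$
(\mathbf BF)(\alpha,\beta)=\sum_{\beta'\ne\alpha}h_{\beta\beta'}F(\beta,\beta').
$$
The path counting below follows \cite{BBK}. The additional point is that, because of the factors $f_l$, edges traversed only once do not have mean zero.

\begin{lem}\label{nb}
W.h.p.\ the spectral radius of $\mathbf B$ is less than one.
\end{lem}

\begin{proof}
Let $q=\lceil L\log n\rceil$ with a large constant $L$. Expanding the power,
$$
\E\|\mathbf B^q\|_2^2\le m\sum\Big|\E\prod_eh_e^{\nu_e}\Big| .
$$
The sum runs over pairs of non-backtracking paths of length $q$ with a common first and a common last vertex, and $\nu_e$ is the total number of traversals of the edge $e$. Put $\nu=\sum_e(\nu_e-2)_+$.

\emph{The graph of a pair.} Let $\Gamma$ be the union of the two paths. Let it have $E$ edges and $E+1-\chi$ vertices, so that $0\le\chi\le2q$. Call the two endpoints and all vertices of degree at least $3$ \emph{nodes}. Every other vertex has degree $2$. Since $\sum(\deg-2)=2\chi-2$ and there are at most two leaves, there are at most $2\chi+2$ nodes, each of degree at most $2\chi+2$. They are joined by at most $3\chi+1$ \emph{chains}, so their degrees sum to at most $6\chi+2$. A path which enters a chain runs through all of it.

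\emph{The expectation.} Write $\E'$ for expectation restricted to $|x|\le\varepsilon$. By \eqref{eps} and $\theta\le\varepsilon^{-1/2}$, every entry satisfies $|\E'x|\le C\sqrt\varepsilon/m$. Also $\E'|x|^i\le\varepsilon^{i-2}/m$ for $i\ge2$, with an extra factor $2$ in a tilted row.

The columns are independent. Consider a column $l$ of $\Gamma$ and put $N=\sum_{e\ni l}\nu_e$. It contributes the factor $f_l^N$, and $\|(f^N)^{(i)}\|_\infty\le(CN^3)^i$ for $i\le N$. Let $\mathbb K$ be the set of edges at $l$ with $\nu_e=1$, and condition on the other entries of the column. Expand $f^N$ into its mixed finite differences at $0$ in the variables $x_e^2$, $e\in\mathbb K$. The difference indexed by $\mathbb K'\subset\mathbb K$ does not depend on $x_e$, $e\in\mathbb K\setminus\mathbb K'$, and is at most $\prod_{e\in\mathbb K'}CN^3x_e^2$ in modulus. Hence
$$
\Big|\E'f^N\prod_{e\in\mathbb K}x_e\Big|\le\prod_{e\in\mathbb K}\big(|\E'x_e|+CN^3\E'|x_e|^3\big)\le\Big(\frac{CN^3\sqrt\varepsilon}m\Big)^{|\mathbb K|}.
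$$
If $l$ is not a node and $\mathbb K\ne\emptyset$, then $N=2$. At a node, $N\le2q$. Put $\widetilde a_j=a_j\gamma_0$ for ordinary rows and $\widetilde a_j=2a_j\gamma_0$ for tilted rows, and let $j(e)$ be the row of $e$. We obtain
$$
\Big|\E\prod_eh_e^{\nu_e}\Big|\le(Cq)^{C(\chi+1)}(C\varepsilon)^\nu\prod_e\frac{\widetilde a_{j(e)}}m .
$$

\emph{The labels.} By \eqref{par} and $n'=o(n)$, there is a constant $\kappa\in(0,1)$ with $\frac1m\sum_j\widetilde a_j^{\,2}\le\kappa^4$. Sum over the labels of the vertices of $\Gamma$. A column gives $m$, a row which is a node gives at most $mC^{\deg}$, and any other row gives at most $m\kappa^4$. There are at least $(E-6\chi-2)/2$ rows of the last kind, and $2E\ge2q-\nu$. So all labellings of one pair of paths contribute at most
$$
m^{1-\chi}\kappa^{2q}(Cq)^{C(\chi+1)}(C\varepsilon)^\nu .
$$

\emph{The shapes.} An unlabelled graph $\Gamma$ is determined by the ends and the lengths of its chains. So there are at most $(Cq)^{C(\chi+1)}$ of them, with the endpoints and the bipartition marked. On a given $\Gamma$, at most $(2\chi+2)^T$ pairs make $T\le2q$ passages through chains, and for these $\nu\ge(T-6\chi-2)_+$. The sum of $(C\varepsilon)^\nu$ over the pairs is therefore at most
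$$
2q\,(2\chi+2)^{6\chi+2}\max\{1,C\varepsilon(2\chi+2)\}^{2q}\le\big((Cq)^Ce^{C\varepsilon q}\big)^{\chi+1}.
$$
Since $(Cq)^Ce^{C\varepsilon q}=n^{o(1)}$, summation over $\chi$ gives $\E\|\mathbf B^q\|_2^2\le m^3\kappa^{2q}$. This tends to zero for large $L$.
\end{proof}

\begin{lem}\label{ihara}
If the spectral radius of $\mathbf B$ is less than one, then
$$
\mathbf Y\mathbf Y^T\succeq\diag\Big((1-C\varepsilon)\gamma_0\sum_lf_l^2x_{jl}^2-\frac1{a_j}\Big).
$$
\end{lem}

\begin{proof}
We use one direction of the weighted Ihara--Bass formula \cite{WF,BBK}. For $t\in[0,1]$ let $\mathbf H_t$ have the entries $th_{jl}/(1+t^2h_{jl}^2)$. Let $\mathbf D_t$ and $\mathbf D_t'$ be the diagonal matrices of the row sums and the column sums of $t^2h_{jl}^2/(1+t^2h_{jl}^2)$. By \eqref{col}, $\mathbf I-\mathbf D_t'\succeq\gamma_0\mathbf I$. Put
$$
\mathbf P_t=\mathbf I-\mathbf D_t+\mathbf H_t(\mathbf I-\mathbf D_t')^{-1}\mathbf H_t^T .
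$$
Suppose $\mathbf P_t\psi=0$ with $\psi\ne0$. Extend $\psi$ to the columns by the vector $i(\mathbf I-\mathbf D_t')^{-1}\mathbf H_t^T\psi$, and set
$$
F(\alpha,\beta)=\frac{\psi_\beta-ith_{\alpha\beta}\psi_\alpha}{1+t^2h_{\alpha\beta}^2}.
$$
The equations for $\psi$ read $it\sum_{\beta'}h_{\beta\beta'}F(\beta,\beta')=\psi_\beta$ for every index $\beta$. Also $F(\alpha,\beta)+ith_{\alpha\beta}F(\beta,\alpha)=\psi_\beta$. Hence $F\ne0$ and $it\mathbf BF=F$, which is impossible. So $\mathbf P_t$ is nonsingular for all $t\in[0,1]$. As $\mathbf P_0=\mathbf I$, the matrix $\mathbf P_1$ is positive definite, and
$$
\mathbf H_1\mathbf H_1^T\succeq\gamma_0(\mathbf D_1-\mathbf I).
$$

Let $\mathbf H=(h_{jl})$ and $\mathbf D=\diag(\sum_lh_{jl}^2)$. By Cauchy's inequality and \eqref{col},
$$
\|(\mathbf H-\mathbf H_1)^T\mathbf u\|^2\le\sum_l\Big(\sum_jh_{jl}^4\Big)\Big(\sum_jh_{jl}^2\mathbf u(j)^2\Big)\le C\varepsilon^2\mathbf u^T\mathbf D\mathbf u .
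$$
Using $\|a+b\|^2\ge(1-\varepsilon)\|a\|^2-\varepsilon^{-1}\|b\|^2$, we get $\mathbf H\mathbf H^T\succeq\gamma_0((1-C\varepsilon)\mathbf D-\mathbf I)$. Multiply on both sides by $\diag((a_j\gamma_0)^{-1/2})$. The left side becomes $\mathbf Y\diag(f_l^2)\mathbf Y^T\preceq\mathbf Y\mathbf Y^T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oper}]
Call a row of $\mathbf Y$ \emph{exceptional} if $\sum_lf_l^2x_{jl}^2<\widehat r_j-\delta$. Call a column $l$ \emph{suspect} for the row $j$ if
$$
\max_{i\ne j}|x_{il}|>\varepsilon\qquad\text{or}\qquad\sum_{i\ne j}a_ix_{il}^2>ys+\delta/2 .
$$
This event is independent of the row $j$. Its probability is $o(1)$ by \eqref{eps} and Lemma \ref{lln}, since the tilted rows contribute $o(1)$ to the mean of the sum.

If $l$ is not suspect and $\widehat x_{jl}\ne0$, then $f_l=1$. So an exceptional row has at least $\delta d/K^2$ nonzero entries in suspect columns. The number of such entries is binomial with mean $o(d)$. By \eqref{bin}, a row is exceptional with probability at most $e^{-(A+1)d}$. Thus w.h.p.\ there are at most $ne^{-Ad}$ exceptional rows.

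Now restrict the inequality of Lemma \ref{ihara} to the rows of $\mathbf X$, using Lemmas \ref{embed} and \ref{nb}, and let $\mathbb J_0$ be the set of its exceptional rows. Note that $\gamma-2\delta\le\gamma_0\le\gamma<1$. By \eqref{par}, the diagonal entry is at least $\Phi(r)-5\delta$ for an ordinary row outside $\mathbb J_0$, and at least $\gamma\widehat r_j-5\delta$ for a tilted row outside $\mathbb J_0$. In $\mathbb J_0$ it is at least $-\max(1/s,\delta)\ge\Phi(r)-1-5\delta$.
\end{proof}

\section{Estimate of $G_{\alpha\beta}$}\label{s6}

Here we prove Lemma \ref{entries}. We shall use the elementary fact that
\begin{equation}\label{acc}
\re\mathbf T\succeq c\mathbf I\quad\text{implies}\quad\|\mathbf T^{-1}\|\le c^{-1}\ \text{ and }\ \re\mathbf T^{-1}\succeq\mathbf O .
\end{equation}

By \eqref{eps}, the expected number of trees of links on $L$ indices is at most $Cm(C\varepsilon)^{L-1}$. So w.h.p.\ all clusters have at most $\log n$ elements. We condition on the positions and the values of the entries with $|x_{jl}|>\varepsilon$, and assume this bound. The remaining entries are independent and satisfy
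$$
|x_{jl}|\le\varepsilon,\qquad|\E x_{jl}|\le\frac1m,\qquad\E x_{jl}^2\le\frac2m,\qquad\Pr\{x_{jl}\ne0\}\le p .
$$

\begin{lem}\label{two}
Let $\delta>0$ be small enough. W.h.p.\ the following holds for all $z\in\mathcal N$ with $\mathcal B(z,1/n)$ and $\Lambda_n(z)\le\delta$. If $\mathbb S$ is a union of one or two clusters, then
$$
\re(\mathbf G_{\mathbb S\mathbb S})^{-1}\succeq2c_0\mathbf I,
$$
and the blocks of $(\mathbf G_{\mathbb S\mathbb S})^{-1}$ between different clusters have norm at most $C\varepsilon$.
\end{lem}

\begin{proof}
Fix $z$ and $\mathbb S$. By Schur's formula and the antisymmetry of $\mathbf A$, for $\alpha,\alpha'\in\mathbb S$,
\begin{equation}\label{block}
\big[(\mathbf G_{\mathbb S\mathbb S})^{-1}\big]_{\alpha\alpha'}=M_{\alpha\alpha'}+\sum_{\beta,\beta'\notin\mathbb S}A_{\beta\alpha}\,G^{(\mathbb S)}_{\beta\beta'}\,A_{\beta'\alpha'} .
\end{equation}
No link leaves $\mathbb S$, so all $A_{\beta\alpha}$ in this sum are at most $\varepsilon$ in modulus. They are independent of $\mathbf G^{(\mathbb S)}$.

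By \eqref{ward}, the hypotheses imply \eqref{hyp} with $t=1/n$ for this $\mathbb S$, together with $\frac1m\sum_{l\notin\mathbb S}|Q^{(\mathbb S)}_{ll}-g|\le2\delta$. These properties depend on $\mathbf X^{(\mathbb S)}$ only. We condition on $\mathbf X^{(\mathbb S)}$ and assume them.

\emph{Terms with two different entries.} The terms of \eqref{block} with $(\beta,\alpha)\ne(\beta',\alpha')$ form a quadratic form in at most $2m\log n$ independent entries. Its coefficients are the matrix units multiplied by $G^{(\mathbb S)}_{\beta\beta'}$. By \eqref{hyp} and \eqref{ward}, Lemma \ref{quad} applies with $\kappa=\tau/2$. So this part has Hilbert--Schmidt norm at most $C\varepsilon^2$ with probability at least $1-n^{-20}$. By \eqref{ben} with $a=2\varepsilon$, the block of $\mathbf A$ between the two clusters has norm at most $C\varepsilon$ with the same probability.

\emph{The remaining terms.} What is left of \eqref{block} is $\mathbf A_{\mathbb S\mathbb S}+\diag(\Sigma_\alpha)$, where
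$$
\Sigma_\alpha=M_{\alpha\alpha}+\sum_{\beta\notin\mathbb S}A_{\beta\alpha}^2G^{(\mathbb S)}_{\beta\beta}.
$$
We have $\re\mathbf A_{\mathbb S\mathbb S}=\mathbf O$, however large its entries are. So it suffices to show that $\re\Sigma_\alpha\ge3c_0$.

For a column $\alpha$, \eqref{phase} and \eqref{hyp} give $\re\Sigma_\alpha\ge4c_0-\varepsilon^2$. Now let $\alpha=j$ be a row. Let $\mathbb L$ be the set of columns $l$ which lie in $\mathbb S$ or satisfy $|Q^{(\mathbb S)}_{ll}-g|>\sqrt\delta$. Then $|\mathbb L|\le3\sqrt\delta\,m$. By \eqref{bin} and $d\ge b_*\log n$,
$$
\Pr\Big\{\sum_{l\in\mathbb L}\widehat x_{jl}^{\,2}\ge\frac{c_0}4\Big\}\le\Big(\frac{12eK^2\sqrt\delta}{c_0}\Big)^{c_0d/(4K^2)}\le n^{-20},
$$
if $\delta$ is small. Outside this event, and on the event \eqref{long},
$$
\re\Sigma_j\ge\re(-\zeta z)+\Big(r_0-\frac{c_0}4\Big)\big(\re(\zeta g)-\sqrt\delta\big)-\frac{m\varepsilon^2}n\ge3c_0,
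$$
by \eqref{phase}, provided that $\sqrt\delta\le c_0/4$.

There are $O(n^{10})$ pairs $(z,\mathbb S)$, and the event \eqref{long} does not depend on them. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{entries}]
We pass from two clusters to four by a deterministic argument. For a cluster $\mathbb C$ put $\mathbf K_{\mathbb C}=(\mathbf G_{\mathbb C\mathbb C})^{-1}$, so that $\re\mathbf K_{\mathbb C}\succeq2c_0\mathbf I$. For a union $\mathbb S$ of two clusters $\mathbb C\ne\mathbb C'$ write
$$
(\mathbf G_{\mathbb S\mathbb S})^{-1}=\begin{bmatrix}\mathbf P&\mathbf E\\\mathbf E'&\mathbf P'\end{bmatrix}.
$$
Then $\mathbf K_{\mathbb C}\mathbf G_{\mathbb C\mathbb C'}=-\mathbf E\mathbf P'^{-1}$ and $\mathbf K_{\mathbb C'}=\mathbf P'-\mathbf E'\mathbf P^{-1}\mathbf E$. By Lemma \ref{two} and \eqref{acc},
$$
\|\mathbf K_{\mathbb C}\mathbf G_{\mathbb C\mathbb C'}\mathbf K_{\mathbb C'}\|=\|\mathbf E(\mathbf I-\mathbf P'^{-1}\mathbf E'\mathbf P^{-1}\mathbf E)\|\le C\varepsilon .
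$$

Let $\mathbb U$ be a union of at most four clusters, and let $\mathbf K$ be the direct sum of their matrices $\mathbf K_{\math C}$. The last bound shows that $\mathbf G_{\mathbb U\mathbb U}=\mathbf K^{-1}+\mathbf K^{-1}\mathbf F\mathbf K^{-1}$ with $\|\mathbf F\|\le C\varepsilon$. Therefore
$$
(\mathbf G_{\mathbb U\mathbb U})^{-1}=\mathbf K-(\mathbf I+\mathbf F\mathbf K^{-1})^{-1}\mathbf F,\qquad\re(\mathbf G_{\mathbb U\mathbb U})^{-1}\succeq c_0\mathbf I .
$$

Finally, let $\mathbb S$ be a union of at most two clusters and $\alpha,\beta\notin\mathbb S$. Let $\mathbb U$ consist of $\mathbb S$ and the clusters of $\alpha$ and $\beta$. By Schur's formula, the restriction of $\mathbf G^{(\mathbb S)}$ to $\mathbb U\setminus\mathbb S$ is the inverse of the corresponding principal submatrix of $(\mathbf G_{\mathbb U\mathbb U})^{-1}$. So \eqref{acc} gives \eqref{hyp} with $t=0$.
\end{proof}

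\section{Appendix}\label{s7}

\begin{lem}\label{lln}
Let $\mathbf x$ be a row or a column of $\mathbf X$. Let $\mathbf T=\mathbf T_n$ be nonrandom complex matrices with $\|\mathbf T\|_2=o(n)$ and $\sum_l(|T_{ll}|-C_0)_+=o(n)$ for some constant $C_0$. Then
$$
\E\Big|\mathbf x^T\mathbf T\mathbf x-\frac1m\Tr\mathbf T\Big|\to0 .
$$
\end{lem}

\begin{proof}
The off-diagonal part has second moment at most $2\|\mathbf T\|_2^2/m^2$. In the centred diagonal part, truncating the $T_{ll}$ at modulus $C_0$ costs $o(1)$ in $L^1$. Replacing $x_l$ by $\widehat x_l$ then costs at most $2C_0\E X^2\mathbb I\{|X|>K\}$. The rest has variance at most $C_0^2K^2/d$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

Since the sequence $\mathbf T_n$ is arbitrary, the convergence is uniform over all matrices which satisfy given $o(n)$ bounds.

\begin{lem}\label{global}
For fixed $z$ with $\im z>0$ we have $\E|R_{11}-S|+\E|Q_{11}-g|\to0$.
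\end{lem}

\begin{proof}
The entries of $\mathbf X$ are independent and centred with variance $1/m$, and they satisfy Lindeberg's condition. Under these assumptions the empirical distribution of the $\lambda_k$ converges to the Marchenko--Pastur law \cite[Theorem 3.10]{BS}. Thus $s_n\to S$ and $g_n=1-\frac nm(1+zs_n)\to g$ in probability. The same holds with one row or column deleted. Now apply \eqref{schur}, Lemma \ref{lln} and bounded convergence.
\end{proof}

We use Bennett's inequality in the form of Pinelis \cite[Theorem 3.4]{Pi}. Let $Z_i$ be martingale differences in a Hilbert space, with $\|Z_i\|\le a$ and $\sum_i\E(\|Z_i\|^2\mid\mathfrak F_{i-1})\le\sigma^2$ almost surely. Then $\Pr\{\|\sum_iZ_i\|\ge t\}\le2(e\sigma^2/(at))^{t/a}$. In particular, for fixed $c,D>0$,
\begin{equation}\label{ben}
\sigma^2\le n^{-c}a^2\quad\text{implies}\quad\Pr\Big\{\Big\|\sum_iZ_i\Big\|\ge C(c,D)\,a\Big\}\le n^{-D}.
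\end{equation}

\begin{lem}\label{quad}
Let $x_1,\dots,x_N$, $N\le n\log^2n$, be independent real variables with $|x_i|\le\varepsilon$, $|\E x_i|\le1/m$ and $\E x_i^2\le2/m$. Let $T_{ik}$ be nonrandom vectors in a Hilbert space such that, for fixed $C_0,\kappa>0$,
$$
\|T_{ik}\|\le C_0,\qquad\max_i\sum_k\big(\|T_{ik}\|^2+\|T_{ki}\|^2\big)\le n^{1-\kappa}.
$$
Then $\|\sum_{i\ne k}x_ix_kT_{ik}\|\le C\varepsilon^2$ with probability at least $1-n^{-20}$.
\end{lem}

\begin{proof}
Put $U_{ik}=T_{ik}+T_{ki}$, and recall that $\varepsilon\ge1/\log n$. We apply \eqref{ben} with $D=30$.

By Cauchy's inequality, $\sum_k\|U_{ik}\||\E x_k|\le Cn^{-\kappa/2}\log n$. So centring the $x_i$ produces a constant term of norm at most $Cn^{-\kappa/2}\log^3n$, and a linear term which is $O(n^{-\kappa/4})$ by \eqref{ben} with $a=n^{-\kappa/4}$. We may thus assume $\E x_i=0$ and $|x_i|\le2\varepsilon$.

The form now equals $\sum_ix_iY_i$, where $Y_i=\sum_{k<i}x_kU_{ik}$. Apply \eqref{ben} to each $Y_i$ with $a=4C_0\varepsilon$ and $\sigma^2=Cn^{-\kappa}$. Apply it also to the vector $(Y_1,\dots,Y_N)$ in the direct sum, with $a=n^{1/2-\kappa/4}$ and $\sigma^2=Cn^{1-\kappa}\log^2n$. With probability at least $1-n^{-25}$ we obtain
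$$
\max_i\|Y_i\|\le C\varepsilon,\qquad\sum_i\|Y_i\|^2\le Cn^{1-\kappa/2}.
$$
The sequence $Y_i$ is predictable. Stop the martingale $\sum_ix_iY_i$ just before one of these two bounds fails. The stopped martingale satisfies the assumptions of \eqref{ben} with $a=C\varepsilon^2$ and $\sigma^2=Cn^{-\kappa/2}$, which proves the lemma.
\end{proof}

\end{document}
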